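# The Asymptotic Error of the Random Feature Model from a Trace Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer student with a frozen random first layer cannot reproduce a teacher neuron when its width $K$ is proportional to the input dimension $N$. Worschech and Rosenow computed the remaining error by linearizing the feature correlations and integrating against the Marčenko–Pastur law. We give a short proof of their formula for the full nonlinear model. It consists of one trace identity and three moment estimates, and it needs no information about the spectrum of a random matrix. We also prove their exponential condition for a student vector to align with the teacher. Alignment is not necessary for perfect learning, however: the error vanishes exactly when $K$ grows faster than every power of $N$.

## 1. Introduction

Neural networks are often trained with far more weights than their task appears to need. For very wide networks in the lazy regime, the weights hardly move and learning becomes a linear problem (Jacot et al., 2018; Chizat et al., 2019). The simplest instance is the random feature model, in which only the output weights are trained (Rahimi & Recht, 2007). Its error in a student-teacher setting shows how far width can compensate for features that are not adapted to the task.

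Worschech and Rosenow (2023), cited below as WR, studied this question for a teacher with one neuron. Their main result is that the error stays positive at every finite ratio $K/N$. They give its dependence on the ratio for the error function activation, and its large-ratio plateau for both the error function and the ReLU. They also estimate the width at which some student vector points almost along the teacher.

In this paper, we prove these results by elementary geometry. The asymptotic error is half the squared distance from one neuron to the span of $K$ independent copies of it. We count how many of the $N$ linear input directions this span contains, once as a trace and once neuron by neuron. Equating the two counts gives a quadratic equation, whose root is the formula of WR. The argument treats both activations at once and uses only the Cauchy–Schwarz and Markov inequalities.

One conclusion of WR needs correction. Exponential width is necessary for alignment, but not for a vanishing error. We prove the alignment estimate and the correct condition on the error in Section 6.

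## 2. Related work

The derivation in WR replaces the feature correlations by their first-order expansion, applies the law of Marčenko & Pastur (1967), and treats the nonzero mean of the ReLU with the Sherman–Morrison formula. The replacement is not proved there. The usual way to justify it is an operator-norm approximation of the kernel matrix (El Karoui, 2010). For spherical inputs, rigorous error formulas were obtained with random matrix methods by Mei & Montanari (2022) at proportional width and by Hu et al. (2024) at all polynomial widths. Our contribution is a proof that needs none of this: it has no linearization, matrix inversion, eigenvalue bound for the Gram matrix, or limiting spectral law.

The closest work in method is Dereziński et al. (2020), who analyze the projection onto a random span directly, starting from the leave-one-out identity behind our Eq. (8). Their theorem assumes a Hanson–Wright inequality and fewer vectors than the stable rank of the covariance. We assume neither. Closing a leave-one-out identity into a scalar equation is also the classical route to the Marčenko–Pastur law (Bai & Silverstein, 2010; Yaskov, 2015), and Simon et al. (2021) use a related trace count for kernel regression. For $p=1$, our Eq. (11) is a form of the dimension bounds of Kamath et al. (2020) and Hsu et al. (2021); see Hsu (2025) for an account. The step we add is to apply this bound to a tensor power of the nonlinear part of a neuron. This controls all leave-one-out denominators at once and takes the place of the kernel approximation.

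That the error falls in steps as $K$ passes successive powers of $N$ was shown for spherical inputs by Ghorbani et al. (2021). Section 6 gives a short proof for the present model, with an upper bound related to leverage score arguments (Bach, 2017). This does not conflict with the exponential lower bound of Yehudai & Shamir (2019), whose teacher has a weight norm that grows with $N$ and an adversarial bias.

## 3. Setup

The input $\xi\in\mathbb R^N$ is standard Gaussian. The teacher vector $B$ and the student vectors $J_1,\dots,J_K$ are independent and uniform on the sphere of radius $\sqrt N$. We put $w_0=B/\sqrt N$ and $w_i=J_i/\sqrt N$, so the overlaps are $R_i=w_0\cdot w_i$ and $Q_{ij}=w_i\cdot w_j$.

Neuron $i$ is the function $\phi_i(\xi)=g(w_i\cdot\xi)$, where the activation $g$ is fixed and square integrable for the Gaussian measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm over $\xi$, so that $\|\phi_i\|=\|g\|$. The symbols $\mathbb E$ and $\mathbb P$ refer to the vectors $w_i$. A student with output weights $c$ has generalization error

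$$\epsilon_g(c)=\frac12\Big\|\phi_0-\sum_{i=1}^Kc_i\phi_i\Big\|^2. \tag{1}$$

Expand $g=\sum_k g_kH_k$ in orthonormal Hermite polynomials. For unit vectors $w,v$, these satisfy

$$\langle H_k(w\cdot\xi),H_l(v\cdot\xi)\rangle=\delta_{kl}\,(w\cdot v)^k. \tag{2}$$

Each neuron thus splits into orthogonal constant, linear and nonlinear parts,

$$\phi_i=g_0+\ell_i+h_i,\qquad \ell_i=g_1\,w_i\cdot\xi,\qquad a=\|\ell_i\|^2=g_1^2,\qquad r=\|h_i\|^2=\sum_{k\ge2}g_k^2. \tag{3}$$

By Eq. (2), $h_i$ is orthogonal to all affine functions, and $|\langle h_i,h_j\rangle|\le r\,(w_i\cdot w_j)^2$. For $i\ne j$, the overlaps obey

$$\mathbb E\,(w_i\cdot w_j)^{2k}\le(2k-1)!!\,N^{-k}. \tag{4}$$

The standard facts (2) and (4) are verified in the Appendix.

## 4. Dynamics of the Mean Weights

The student is trained by one-pass stochastic gradient descent on the squared loss, with step size $\eta/K$. Let $\tilde Q_{ij}=\langle\phi_i,\phi_j\rangle$ and $\tilde R_i=\langle\phi_i,\phi_0\rangle$ for $1\le i,j\le K$. The gradient is affine in $c$, and each example is independent of the current weights. The average of the weights over the examples therefore satisfies exactly

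$$\bar c^{\,\mu+1}-\bar c^{\,\mu}=-\frac{\eta}{K}\big(\tilde Q\bar c^{\,\mu}-\tilde R\big). \tag{5}$$

In the time $\alpha=\mu/K$, this is the Euler scheme for the mean path of WR,

$$\frac{dc}{d\alpha}=-\eta\big(\tilde Qc-\tilde R\big). \tag{6}$$

A minimizer $c^*$ of Eq. (1) solves $\tilde Qc^*=\tilde R$, and $\epsilon_g(c)=\epsilon_g(c^*)+\frac12(c-c^*)^T\tilde Q(c-c^*)$. Under Eq. (6), the component of $c-c^*$ with eigenvalue $\lambda$ is multiplied by $e^{-\eta\lambda\alpha}$. Hence the error converges to

$$\epsilon_g^*=\frac12\operatorname{dist}\big(\phi_0,\operatorname{span}\{\phi_1,\dots,\phi_K\}\big)^2. \tag{7}$$

The same holds for Eq. (5) when $0<\eta<2/\|g\|^2$, because $\operatorname{tr}\tilde Q=K\|g\|^2$.

Eq. (7) is the asymptotic generalization error that WR compute. It is also a lower bound on the error of every individual training run. We neither use nor prove their Langevin approximation for the fluctuations of such runs.

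## 5. Asymptotic Generalization Error

Assume $a>0$ and $r>0$, and let $N\to\infty$ with $K/N\to\beta\in(0,\infty)$. We treat the teacher as one of $K+1$ identically distributed neurons, so indices now run over $0,\dots,K$.

Let $P$ be the orthogonal projection onto the span of all the neurons, and let $P_i$ be the projection onto the span of all but $\phi_i$. The residuals are $\rho_i=(I-P_i)\phi_i$, and $2\epsilon_g^*=\|\rho_0\|^2$. With $L$ the projection onto the $N$-dimensional space of linear functions, our order parameter is

$$m=\frac1N\operatorname{tr}(LP)\in[0,1].$$

It measures the fraction of the linear functions that the neurons capture.

**The trace identity.** If no residual vanishes, then

$$Pf=\sum_i\frac{\langle\rho_i,f\rangle}{\|\rho_i\|^2}\,\phi_i .$$

Indeed, both sides fix each $\phi_j$, since $\langle\rho_i,\phi_j\rangle=\delta_{ij}\|\rho_i\|^2$, and both vanish on the orthogonal complement of the span. Applying $L$ and taking the trace gives

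$$m=\frac1N\sum_i\frac{\langle\rho_i,\ell_i\rangle}{\|\rho_i\|^2}. \tag{8}$$

To evaluate the summands, we use Eq. (3) to write

$$\rho_i=(I-P_i)\ell_i+h_i+e_i,\qquad e_i=(I-P_i)g_0-P_ih_i. \tag{9}$$

Put $q_i=\langle\ell_i,(I-P_i)\ell_i\rangle\ge0$. Pairing Eq. (9) first with $\ell_i$ and then with $\phi_i$ yields

$$\langle\rho_i,\ell_i\rangle=q_i+\langle e_i,\ell_i\rangle,\qquad \|\rho_i\|^2=r+q_i+\langle e_i,\ell_i+\phi_i\rangle. \tag{10}$$

The next two estimates show that $e=\max_i\|e_i\|$ tends to zero in probability. The third identifies $q_i$.

**The nonlinear part is not learned.** Let $X,X'$ be independent copies of a bounded random vector in a Hilbert space, and let $\Pi$ be a fixed orthogonal projection of rank at most $K$. For every integer $p\ge1$,

$$\mathbb E\|\Pi X\|^{2p}\le\sqrt{K^p\;\mathbb E\langle X,X'\rangle^{2p}}. \tag{11}$$

For $p=1$, this is the Cauchy–Schwarz inequality $\operatorname{tr}(\Pi T)\le\sqrt{\operatorname{tr}\Pi\,\operatorname{tr}T^2}$ for the operator $T=\mathbb E[X\langle X,\cdot\rangle]$, which has $\operatorname{tr}T^2=\mathbb E\langle X,X'\rangle^2$. The general case is the case $p=1$ applied to $X^{\otimes p}$ and $\Pi^{\otimes p}$.

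The projection $P_i$ is independent of $w_i$. We may therefore condition on it and take $X=h_i$ and $p=3$. By Eq. (4), $\mathbb E\langle X,X'\rangle^6\le 11!!\,r^6N^{-6}$, so

$$\mathbb E\max_i\|P_ih_i\|^6\le(K+1)\sqrt{11!!}\;r^3\,\frac{K^{3/2}}{N^3}=O(N^{-1/2}). \tag{12}$$

**The constant part is learned.** Let $\bar\phi$ be the average of the $K+1$ neurons. For $i\neq j$, we have $\mathbb E\langle\ell_i,\ell_j\rangle=0$ and $\mathbb E\langle h_i,h_j\rangle\le r/N$. Also $(I-P_i)\bar\phi=\rho_i/(K+1)$. Consequently,

$$\mathbb E\|\bar\phi-g_0\|^2\le\frac{a+r}{K+1}+\frac rN,\qquad \max_i\|(I-P_i)g_0\|\le\|\bar\phi-g_0\|+\frac{\|g\|}{K+1}. \tag{13}$$

By Markov's inequality, Eqs. (12) and (13) give $e\to0$ in probability.

**The linear part is self-averaging.** Condition on $P_i$ again. Then $q_i=a\,w_i^TAw_i$, where the fixed matrix $A_{st}=\langle\xi_s,(I-P_i)\xi_t\rangle$ has eigenvalues $\lambda_s\in[0,1]$ and trace $N-\operatorname{tr}(LP_i)$. Since $P-P_i$ is a projection of rank at most one, the conditional mean of $q_i$ is within $a/N$ of $u=a(1-m)$.

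In an eigenbasis of $A$, we have $q_i=a\sum_s\lambda_sw_{is}^2$. The squares $w_{is}^2$ are exchangeable and sum to one, so their pairwise covariances are nonpositive. The conditional variance of $q_i$ is thus at most $a^2N\,\mathbb Ew_{i1}^4\le3a^2/N$. Therefore

$$\mathbb E|q_i-u|\le a\big(\sqrt{3/N}+1/N\big). \tag{14}$$

**The equation for $m$.** With probability tending to one, $4\|g\|e\le r$. On this event, Eq. (10) gives $\|\rho_i\|^2\ge r/2$ for all $i$, so Eq. (8) applies. It also shows that the $i$-th summand is within $6\|g\|e/r$ of $q_i/(r+q_i)$. The function $x/(r+x)$ is $1/r$-Lipschitz on $[0,\infty)$, and hence

$$\Big|m-\frac{K+1}{N}\,\frac{u}{r+u}\Big|\le\frac1{rN}\sum_i\big(6\|g\|e+|q_i-u|\big).$$

The right side tends to zero in probability by Eq. (14). With $\tau=1+r/a>1$, this says that

$$m-\beta\,\frac{1-m}{\tau-m}\longrightarrow0\quad\text{in probability.} \tag{15}$$

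As a function of $m\in[0,1]$, the left side has slope at least one and changes sign. So $m$ converges in probability to its unique zero $m_\beta\in(0,1)$, which is the smaller root of $m^2-(\beta+\tau)m+\beta=0$. Finally, Eqs. (10) and (14) with $i=0$ show that $2\epsilon_g^*-r-u\to0$ in probability. We have proved the main result.

> For every square-integrable activation with $a,r>0$, and for $K/N\to\beta\in(0,\infty)$,
> $$\epsilon_g^*\longrightarrow\frac a2\,(\tau-m_\beta),\qquad m_\beta=\frac12\Big[\beta+\tau-\sqrt{(\beta+\tau)^2-4\beta}\Big],\qquad \tau=1+\frac ra. \tag{16}$$
> The convergence holds in probability and, since $0\le\epsilon_g^*\le\|g\|^2/2$, in mean.

The quadratic equation gives $0<1-m_\beta\le\tau/\beta$. The limit therefore exceeds $r/2>0$ at every finite ratio and tends to $r/2$ as $\beta\to\infty$.

For the error function $g(x)=\operatorname{erf}(x/\sqrt2)$, we have $a=1/\pi$ and $\tau=\pi/3$ (see the Appendix). This gives the curve and the plateau of WR,

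$$\lim_{N\to\infty}\mathbb E\,\epsilon_g^*=\frac1{2\pi}\Big(\frac\pi3-m_\beta\Big)\ \xrightarrow{\ \beta\to\infty\ }\ \frac1{2\pi}\Big(\frac\pi3-1\Big)\approx0.0075. \tag{17}$$

For the ReLU, $a=1/4$ and $\tau=2-2/\pi$. We obtain the whole curve together with their second plateau,

$$\lim_{N\to\infty}\mathbb E\,\epsilon_g^*=\frac18\Big(2-\frac2\pi-m_\beta\Big)\ \xrightarrow{\ \beta\to\infty\ }\ \frac18-\frac1{4\pi}\approx0.045. \tag{18}$$

The proof also covers the linearized model of WR, with correlations $g_0^2+a\,w_i\cdot w_j+r\delta_{ij}$. That model replaces the $h_i$ by fixed functions of squared norm $r$ that are orthogonal to each other and to the affine functions. Then $P_ih_i=0$, and the other steps are unchanged.

## 6. Conditions for Perfect Learning

One way to reach a small error is to draw a student vector close to the teacher. If $R_i>t$ for some $i$ and some $t\in(0,1)$, then Eq. (2) gives

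$$\epsilon_g^*\le\tfrac12\|\phi_0-\phi_i\|^2\le\sum_kg_k^2(1-t^k),$$

which tends to zero as $t\to1$. We first determine the width this requires.

**Alignment.** Given $w_0$, the overlaps $R_i$ are independent with density $\kappa_N(1-s^2)^{(N-3)/2}$ on $[-1,1]$. The Appendix shows that $N-2\le2\pi\kappa_N^2\le N-1$. Let $\theta=\mathbb P(R_1>t)$. For $t\le s\le1$, we have $2s\sqrt{1-s^2}\le1\le s/t$. Multiplying by the density and integrating over $[t,1]$ gives

$$\frac{2\kappa_N}{N}(1-t^2)^{N/2}\le\theta\le\frac{\kappa_N}{t(N-1)}(1-t^2)^{(N-1)/2}. \tag{19}$$

For $N\ge18$, we have $2(N-2)\ge\sqrt\pi N$, and so $2\kappa_N/N\ge(2N-4)^{-1/2}$.

The probability that $\max_iR_i>t$ equals $1-(1-\theta)^K$, which lies between $1-e^{-K\theta}$ and $K\theta$. For $N\ge18$, it therefore exceeds a given confidence $P^*\in(0,1)$ whenever

$$K>\sqrt{2N-4}\;e^{\frac N2\ln\frac1{1-t^2}}\;|\ln(1-P^*)|. \tag{20}$$

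This is the condition of WR. Conversely, the probability can exceed $P^*$ only if

$$K>P^*\,t\,\sqrt{2\pi(N-1)}\;e^{\frac{N-1}2\ln\frac1{1-t^2}}. \tag{21}$$

For fixed $t$ and $P^*$, the two bounds agree up to a constant factor. Alignment thus requires exponential width.

WR conclude that perfect generalization requires exponential width as well. This is false for $\epsilon_g^*$, because many weakly aligned neurons can act together. To find the true condition, fix a degree $d\ge1$. From now on, $h_i$ denotes the part of $\phi_i$ of Hermite degree greater than $d$, and $r_d=\|h_i\|^2=\sum_{k>d}g_k^2$.

**Lower bound on the error.** From $\|\rho_0-h_0\|^2\ge0$ and $\langle\rho_0,h_0\rangle=r_d-\langle\phi_0,P_0h_0\rangle$, we get $\|\rho_0\|^2\ge r_d-2\|g\|\,\|P_0h_0\|$. By Eq. (2), $|\langle h_i,h_j\rangle|\le r_d|w_i\cdot w_j|^{d+1}$. Eq. (11) with $p=1$, together with Eq. (4), then yields

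$$2\,\mathbb E\,\epsilon_g^*\ge r_d-2\|g\|\sqrt{r_d}\,\Big(\frac{(2d+1)!!\,K}{N^{d+1}}\Big)^{1/4}. \tag{22}$$

**Upper bound on the error.** The functions $\phi_j-h_j$ are polynomials of degree at most $d$, so they lie in a space of dimension $D=\binom{N+d}{d}$. Let $\Lambda$ be the orthogonal projection of $\mathbb R^{K+1}$ onto the space of vectors $c$ with $\sum_jc_j(\phi_j-h_j)=0$. Then $\sum_i(1-\Lambda_{ii})\le D$. Every row of $\Lambda$ is such a vector, so

$$v_i:=\sum_j\Lambda_{ij}\phi_j=\sum_j\Lambda_{ij}h_j.$$

Since $\Lambda$ is a contraction, the second expression gives $\sum_i\|v_i\|^2\le(K+1)r_d$. The first gives $(I-P_i)v_i=\Lambda_{ii}\rho_i$. Using $0\le\Lambda_{ii}\le1$, we find

$$\|\rho_i\|^2=\Lambda_{ii}^2\|\rho_i\|^2+(1-\Lambda_{ii}^2)\|\rho_i\|^2\le\|v_i\|^2+2(1-\Lambda_{ii})\|g\|^2.$$

All the $\|\rho_i\|^2$ have the same distribution, so averaging over $i$ gives

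$$2\,\mathbb E\,\epsilon_g^*\le r_d+\frac{2\|g\|^2}{K+1}\binom{N+d}{d}. \tag{23}$$

Eqs. (22) and (23) show that $\mathbb E\,\epsilon_g^*\to r_d/2$ whenever $N^d\ll K\ll N^{d+1}$. In particular, the plateaus in Eqs. (17) and (18) persist throughout $N\ll K\ll N^2$.

Now suppose that $g$ is not a polynomial, as is the case for both activations. Then $r_d>0$ for all $d$, and $r_d\to0$ as $d\to\infty$. If $K\le N^d$ along a subsequence, Eq. (22) keeps the mean error away from zero. If $K$ outgrows every power of $N$, Eq. (23) gives $\limsup\mathbb E\,\epsilon_g^*\le r_d/2$ for every $d$. Hence, as $N\to\infty$,

$$\mathbb E\,\epsilon_g^*\to0\quad\Longleftrightarrow\quad\frac{\ln K}{\ln N}\to\infty. \tag{24}$$

For example, a student of width $\lceil N^{\ln N}\rceil$ learns the teacher perfectly in the limit, although by Eq. (19) its largest overlap with the teacher tends to zero in probability.

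## 7. Conclusion

We have derived the asymptotic generalization error of the random feature model at finite $K/N$ from a trace identity for the span of the neurons. The student learns the constant part of the teacher, a fraction $m_\beta$ of its linear part, and none of its nonlinear part. This proves the formula and both plateaus of WR without assuming their linearization. Aligning a single student vector with the teacher takes exponential width, whereas superpolynomial width is necessary and sufficient for perfect generalization.

## Appendix

### A.1. Averages over the input

The Hermite generating function is $G_s(x)=e^{sx-s^2/2}=\sum_ks^kH_k(x)/\sqrt{k!}$. A Gaussian integral gives $\langle G_s(w\cdot\xi),G_t(v\cdot\xi)\rangle=e^{st\,w\cdot v}$, and comparing coefficients proves Eq. (2).

For a standard Gaussian $x$, the variable $\operatorname{erf}(x/\sqrt2)$ is uniform on $[-1,1]$, so $g_0=0$ and $\|g\|^2=1/3$. Integration by parts shows that $g_1$ is the Gaussian mean of $g'(x)=\sqrt{2/\pi}\,e^{-x^2/2}$, which is $1/\sqrt\pi$. Thus $a=1/\pi$ and $r=1/3-1/\pi$.

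For the ReLU, $g_0=1/\sqrt{2\pi}$, $g_1=1/2$ and $\|g\|^2=1/2$. Thus $a=1/4$ and $r=1/4-1/(2\pi)$.

### A.2. Averages over the sphere

By rotation invariance, an overlap is distributed as one coordinate $w_{11}$ of $w_1$. Write a standard Gaussian vector as $z=|z|w_1$, with $|z|$ independent of $w_1$. Jensen's inequality gives

$$(2k-1)!!=\mathbb E|z|^{2k}\;\mathbb Ew_{11}^{2k}\ge N^k\,\mathbb Ew_{11}^{2k},$$

which is Eq. (4).

The normalization of the overlap density is

$$\kappa_N=\Big(\int_{-1}^1(1-s^2)^{(N-3)/2}\,ds\Big)^{-1}=\frac{\Gamma(N/2)}{\sqrt\pi\,\Gamma((N-1)/2)}.$$

The first expression increases with $N$, and the second gives $\kappa_N\kappa_{N+1}=(N-1)/(2\pi)$. For $N\ge3$, the inequalities $\kappa_{N-1}\kappa_N\le\kappa_N^2\le\kappa_N\kappa_{N+1}$ therefore read $N-2\le2\pi\kappa_N^2\le N-1$.
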